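# A Direct Derivation of the Shape Gradient for Vortex Maximization with a Convective Boundary Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximization of vorticity in a two-dimensional stationary Navier–Stokes flow past an obstacle, with a convective condition at the outlet of the channel. Simon and Notsu obtained the shape derivative for this problem by the rearrangement method. We give a short direct proof of their formula for a $C^{1,1}$ obstacle, assuming that the state and the adjoint state are unique and of class $H^2$ near the obstacle. The adjoint equation is taken in variational form, which retains an outlet term missing from their displayed version. The flow is extended smoothly into the obstacle, and the extension is shown to solve the problem on the perturbed domain up to an error of order $t$. The proof needs no transformed equation, no implicit function theorem and no further smallness condition. The preparatory steps also give the existence of states on Lipschitz domains, and of optimal shapes under a uniform cone property.

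*2020 Mathematics Subject Classification.* 35Q30, 49Q10, 49K20.

*Keywords.* Navier–Stokes equations, convective boundary condition, shape derivative, smooth extension.

## Introduction

Gradient methods for the design of bodies in a viscous fluid rest on boundary formulas for the derivative of the objective. The formal derivation is classical [13]: linearize the flow with respect to the domain, then eliminate the linearized flow with an adjoint state. Justifying the first step usually takes much more work.

The usual justifications transport the equations to a reference domain. One then applies an implicit function theorem [1], the rearrangement method [10, 11], or an averaged adjoint [12]. For the vorticity functional with Dirichlet conditions, Gao, Ma and Zhuang [6] differentiate the Piola-transformed equation by a weak implicit function theorem, and then convert the material derivative into the linearized flow. Slawig [16] instead reformulates the problem on a larger fixed domain by an embedding technique.

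Here we consider the problem of Simon and Notsu [15], which is to minimize
$$
\mathcal G(u,\Omega)=J(u,\Omega)+\alpha P(\Omega),\qquad J(u,\Omega)=-\frac\gamma2\int_\Omega|\nabla\times u|^2\,dx,\qquad P(\Omega)=\int_{\Gamma_{\rm f}}ds,
$$
over domains of prescribed area. The domain $\Omega$ is a channel with an obstacle removed, $\Gamma_{\rm f}$ is the boundary of the obstacle, and $u$ is the velocity. Their main theorem [15, Theorem 3.6] gives the Eulerian derivative of $\mathcal G$. We prove it as Theorem 3.4, with weaker hypotheses. One correction is involved: the displayed adjoint equation of [15] omits a boundary term at the outlet. Remark 3.5 computes the effect of this omission.

Our proof rests on one observation. An $H^2$ extension $U$ of the velocity solves the Navier–Stokes equations in the whole channel, up to a force $r\in L^2$ supported in the obstacle $K$. Move the obstacle by $T_t=\mathrm{id}+t\theta$. A test field $\varphi$ for the new domain satisfies $\varphi\circ T_t=0$ in $K$, so the residual of $U$ is
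$$
\int_K r\cdot(\varphi-\varphi\circ T_t)\,dx=O(t)\,\|\varphi\|_{H^1}.
$$
An energy estimate then bounds the difference quotients of the velocity, and Green's formula gives the derivative.

The other ingredients are known. Extensions with a force inside the obstacle are used in numerical fictitious domain methods [5]. Transporting a stream function is the planar form of the Piola transform. The linearized problem and the final use of Green's formula are as in [13, 14, 6]. The existence arguments follow Leray and Hopf (see [7, Chapter IV]) and Chenais [2] (see also [9]). No result of [15] is used.

The paper is organized as follows. Section 1 introduces the state equation and solves it. Section 2 proves continuity of the states with respect to the obstacle and, as a by-product, the existence of optimal shapes. Section 3 proves the main theorem, and Section 4 contains concluding remarks. A Leray–Hopf lemma is proved in the Appendix.

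## 1. Preliminaries

### 1.1. Governing equations and function spaces

The channel $D\subset\mathbb R^2$ is a bounded, simply connected Lipschitz domain. The inlet and the walls form a nonempty finite union $\Sigma\subset\partial D$ of closed arcs of positive length. The outlet $\Gamma_{\rm out}=\partial D\setminus\Sigma$ is nonempty. A *flow domain* is a Lipschitz domain $\Omega=D\setminus K$, where $K\subset D$ is compact. We put $\Gamma_{\rm f}=\partial K$. The outward normal of $\Omega$ is $n$, and $\tau=(-n_2,n_1)$.

Fix $\nu>0$, $\alpha,\gamma\ge0$, $f\in L^2(D)^2$, and a solenoidal $g\in H^1(D)^2$. Data given on $\Omega$, with $g=0$ on $\Gamma_{\rm f}$ as in [15], may be extended by zero. The equations are
$$
\left\{
\begin{aligned}
-\nu\Delta u+(u\cdot\nabla)u+\nabla p&=f,\quad \operatorname{div}u=0&&\text{in }\Omega,\\
u&=g&&\text{on }\Sigma,\\
u&=0&&\text{on }\Gamma_{\rm f},\\
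\nu\partial_nu-pn&=\tfrac12(u\cdot n)u&&\text{on }\Gamma_{\rm out}.
\end{aligned}\right.
$$
Velocities are extended by zero into $K$. Thus we use the spaces
$$
H=\{\varphi\in H^1(D)^2:\varphi=0\text{ on }\Sigma\},\qquad H(\Omega)=\{\varphi\in H:\varphi=0\text{ a.e. in }K\},
$$
and their solenoidal subspaces $V$ and $V(\Omega)$.

We write $(\cdot,\cdot)$ for the $L^2$ product over $D$, or over the set shown as a subscript. The $H^1(D)$ norm is $\|\cdot\|$; on $H$ it is equivalent to $\|\nabla\cdot\|_{L^2}$. Put
$$
|w|_4=\|w\|_{L^4(D)}+\|w\|_{L^4(\partial D)}.
$$
By Rellich's theorem, weak convergence in $H^1(D)$ implies convergence in $|\cdot|_4$.

Three textbook facts will be used.

* **(F1)** Every solenoidal field in $H^1(D)^2$ equals $\nabla^\perp\psi=(\partial_2\psi,-\partial_1\psi)$ for some $\psi\in H^2(D)$ [7, Theorem I.3.1].
* **(F2)** Solenoidal fields in $C_c^\infty(\Omega)^2$ are dense among the solenoidal fields in $H_0^1(\Omega)^2$ [18, Theorem I.1.6].
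* **(F3)** The map $\operatorname{div}:H(\Omega)\to L^2(\Omega)$ is onto. (Use [7, Corollary I.2.4] for functions of mean zero, and one field with nonzero flux through the outlet.) Hence a bounded functional on $H(\Omega)$ that vanishes on $V(\Omega)$ equals $(q,\operatorname{div}\cdot)_\Omega$ for a unique $q\in L^2(\Omega)$.

### 1.2. Weak formulation and existence of solutions

For fields in $H^1(D)^2$ define
$$
\begin{aligned}
B(w;y,\varphi)&=((w\cdot\nabla)y,\varphi)-\tfrac12(w\cdot n,\,y\cdot\varphi)_{\Gamma_{\rm out}},\\
E(w;\varphi)&=\nu(\nabla w,\nabla\varphi)+B(w;w,\varphi)-(f,\varphi),\\
L_w(y,\varphi)&=\nu(\nabla y,\nabla\varphi)+B(y;w,\varphi)+B(w;y,\varphi).
\end{aligned}
$$
These forms do not depend on the obstacle, and
$$
E(w+y;\varphi)=E(w;\varphi)+L_w(y,\varphi)+B(y;y,\varphi).\tag{1.1}
$$
Let $w$ be solenoidal and $\varphi\in V$. The divergence theorem gives $B(w;y,\varphi)=-B(w;\varphi,y)$. Together with Hölder's inequality and (1.1), this yields
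$$
|B(w;y,\varphi)|\le c\,|w|_4\min\{\|y\|\,|\varphi|_4,\ |y|_4\|\varphi\|\},\tag{1.2}
$$
$$
E(w+\varphi;\varphi)=E(w;\varphi)+\nu\|\nabla\varphi\|_{L^2}^2+B(\varphi;w,\varphi).\tag{1.3}
$$

A *state* on $\Omega$ is a solenoidal $u\in H^1(D)^2$ with $u=g$ on $\Sigma$, $u=0$ in $K$, and $E(u;\varphi)=0$ for all $\varphi\in V(\Omega)$. This is the weak formulation of [15]. By (F3), each state has a unique pressure $p\in L^2(\Omega)$ such that
$$
E(u;\varphi)=(p,\operatorname{div}\varphi)_\Omega\qquad\forall\varphi\in H(\Omega).\tag{1.4}
$$

The following lemma is proved in the Appendix.

**Lemma 1.1.** *For each $\delta>0$ there is a solenoidal $\hat g\in H^1(D)^2$ that equals $g$ on $\Sigma$, vanishes where $\operatorname{dist}(\cdot,\Sigma)\ge\delta$, and satisfies*
$$
|B(\varphi;\hat g,\varphi)|\le\tfrac\nu2\|\nabla\varphi\|_{L^2}^2\qquad\forall\varphi\in V.
$$

As in [15, Theorem 1.2 and Remark 1.5], the energy estimate is expressed through this extension of the inflow.

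**Theorem 1.2.** *Every flow domain has a state. If $\hat g$ is given by Lemma 1.1 with $\delta<\operatorname{dist}(K,\Sigma)$, then every state satisfies*
$$
\|u-\hat g\|\le c\big(\|f\|_{L^2}+(1+\|\hat g\|)\|\hat g\|\big),\qquad c=c(\nu,D,\Sigma).
$$

*Proof.* Define $A:V(\Omega)\to V(\Omega)$ by
$$
\nu(\nabla Aw,\nabla\varphi)=\nu(\nabla w,\nabla\varphi)-E(\hat g+w;\varphi)\qquad\forall\varphi\in V(\Omega).
$$
The states are the fields $\hat g+w$ with $w=Aw$. The right-hand side depends on $w$ only through $B$, so $A$ is continuous and compact by (1.2). If $w=\lambda Aw$ with $0\le\lambda\le1$, then (1.3) gives
$$
\nu\|\nabla w\|_{L^2}^2=-\lambda\big[E(\hat g;w)+B(w;\hat g,w)\big].\tag{1.5}
$$
Hence $\frac\nu2\|\nabla w\|_{L^2}^2\le|E(\hat g;w)|$, which gives the stated bound for $w$. Schaefer's theorem [4, §9.2.2] now provides a fixed point. ∎

## 2. Existence of Optimal Shapes

### 2.1. Continuity of the states

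**Lemma 2.1.** *The fields in $V(\Omega)$ that vanish near $K$ are dense in $V(\Omega)$.*

*Proof.* Write $\varphi\in V(\Omega)$ as $\nabla^\perp\psi$, and take $\chi\in C_c^\infty(D)$ equal to $1$ near $K$. The field $\nabla^\perp(\chi\psi)$ is solenoidal and belongs to $H^1_0(\Omega)^2$, so (F2) applies to it. The remainder $\varphi-\nabla^\perp(\chi\psi)$ already vanishes near $K$. ∎

**Proposition 2.2.** *Let $\Omega_k=D\setminus K_k$ and $\Omega=D\setminus K$ be flow domains. Suppose that $K_k\to K$ in the Hausdorff distance and $1_{K_k}\to1_K$ in $L^1$. Then any sequence of states $u_k$ on $\Omega_k$ has a subsequence converging in $H^1(D)^2$ to a state on $\Omega$.*

*Proof.* A single $\hat g$ serves in Theorem 1.2 for $\Omega$ and for all large $k$. So a subsequence of $u_k$ converges to some $u$, weakly in $H^1$ and strongly in $|\cdot|_4$. From $1_{K_k}u_k=0$ we get $u=0$ in $K$.

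If $\varphi\in V(\Omega)$ vanishes near $K$, then $E(u_k;\varphi)=0$ for large $k$. By (1.2), $E(u;\varphi)=0$, and Lemma 2.1 shows that $u$ is a state. Finally, (1.5) holds with $\lambda=1$ for $u_k-\hat g$ and for $u-\hat g$, and its right-hand side converges. Thus the norms converge, and the convergence is strong. ∎

### 2.2. Solvability of the optimization problem

This subsection recovers [15, Theorem 2.6] and is not used later. Fix $m,\varepsilon>0$. Let $\mathcal O_{ad}$ consist of the flow domains of area $m$ with the *$\varepsilon$-cone property*. This means that for each $x\in\partial\Omega$ there is an open cone $C_x$ with vertex $0$, half-angle $\varepsilon$ and height $\varepsilon$ such that $y+C_x\subset\Omega$ whenever $y\in\overline\Omega$ and $|y-x|<\varepsilon$.

**Theorem 2.3.** *If $\mathcal O_{ad}\neq\emptyset$, then $\mathcal G$ attains its minimum over the pairs $(u,\Omega)$ in which $\Omega\in\mathcal O_{ad}$ and $u$ is a state on $\Omega$.*

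*Proof.* Take a minimizing sequence $(u_k,\Omega_k)$. The boundaries $\partial\Omega_k$ are uniformly Lipschitz [8, §2.4], so the obstacles stay a fixed distance from $\partial D$. By [8, Theorem 2.4.10], there are a subsequence and an open set $\Omega$ with the $\varepsilon$-cone property such that the characteristic functions converge in $L^1$, while the closures and the complements converge in the Hausdorff distance.

Thus $\Omega=D\setminus K$ with $K_k\to K$, and $|\Omega|=m$. The set $\Omega$ is connected because it is Lipschitz and has connected closure. Hence $\Omega\in\mathcal O_{ad}$. By Proposition 2.2 we may assume that $u_k$ converges strongly to a state $u$, so $J(u_k,\Omega_k)\to J(u,\Omega)$. The length $P(\Omega)$ is the total variation of $1_K$, which is lower semicontinuous under $L^1$ convergence. So $(u,\Omega)$ is a minimizer. ∎

## 3. Shape Sensitivity Analysis

Fix a flow domain $\Omega$ and a state $u$, and put $\omega=\nabla\times u=\partial_1u_2-\partial_2u_1$. The *adjoint problem* is to find $v\in V(\Omega)$ such that
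$$
L_u(\varphi,v)=-\gamma(\omega,\nabla\times\varphi)\qquad\forall\varphi\in V(\Omega).\tag{3.1}
$$
Its right-hand side is the derivative of $J$ with respect to $u$. Throughout this section we make the following assumption.

> **(H)** The curve $\Gamma_{\rm f}$ is $C^{1,1}$, $u$ is the only state on $\Omega$, and (3.1) has exactly one solution $v$. Moreover, $u,v\in H^2(\Omega\cap N)^2$ for some open neighborhood $N$ of $K$.

After shrinking $N$, we may suppose that it is smooth and that $\overline N\subset D$. Traces on $\Gamma_{\rm f}$ are taken from $\Omega$.

By (1.2), the operator of $L_u$ on $V(\Omega)$ is a compact perturbation of an isomorphism. Its transpose is injective by (H), so the Fredholm alternative gives
$$
y\in V(\Omega),\quad L_u(y,\varphi)=0\ \ \forall\varphi\in V(\Omega)\quad\Longrightarrow\quad y=0.\tag{3.2}
$$

### 3.1. Identity perturbation

Let $\theta\in C^{1,1}(\overline D)^2$ vanish on $\partial D$. For small $t>0$ put
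$$
T_t=\mathrm{id}+t\theta,\qquad S_t=T_t^{-1},\qquad K_t=T_t(K),\qquad\Omega_t=T_t(\Omega)=D\setminus K_t.
$$
Since $\Omega_t$ depends only on $\theta|_K$, we may assume that $\theta$ has compact support in $N$. Then $T_t$ and $S_t$ map $N$ onto itself and equal the identity outside $\operatorname{supp}\theta$. Also $\|S_t-\mathrm{id}\|_{W^{2,\infty}}\le ct$. From now on, constants are independent of $t$.

**Lemma 3.1.** *Let $h\in W^{1,q}(N)$ with $1\le q<\infty$. As $t\searrow0$,*
$$
\frac{h\circ T_t-h}{t}\to\theta\cdot\nabla h,\qquad \frac{h\circ S_t-h}{t}\to-\theta\cdot\nabla h\qquad\text{in }L^q(N).
$$
*Both quotients have norm at most $c\|\nabla h\|_{L^q(N)}$, with $c$ independent of $h$.*

*Proof.* For smooth $h$ the limits are uniform. The bounds follow from
$$
h\circ T_t-h=\int_0^t\theta\cdot\big((\nabla h)\circ T_s\big)\,ds,\qquad h\circ S_t-h=-(h\circ T_t-h)\circ S_t,
$$
because the Jacobians are close to $1$. The general case follows by density. ∎

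We record two classical consequences. For $h\in L^1(D)\cap W^{1,1}(N)$, the integral $\int_{K_t}h=\int_K(h\circ T_t)\det\nabla T_t$ has derivative $\int_K\operatorname{div}(h\theta)$ at $t=0$. Since $n$ points into $K$,
$$
\frac d{dt}\Big|_{t=0}\int_{\Omega_t}h\,dx=\int_{\Gamma_{\rm f}}h\,\theta\cdot n\,ds.\tag{3.3}
$$
Next, $P(\Omega_t)=\int_{\Gamma_{\rm f}}|\tau+t\partial_s\theta|\,ds$, and the curvature $\kappa\in L^\infty(\Gamma_{\rm f})$ is given by $\partial_s\tau=-\kappa n$. Therefore
$$
\frac d{dt}\Big|_{t=0}P(\Omega_t)=\int_{\Gamma_{\rm f}}\tau\cdot\partial_s\theta\,ds=\int_{\Gamma_{\rm f}}\kappa\,\theta\cdot n\,ds.\tag{3.4}
$$

### 3.2. Extension method

Write $u=\nabla^\perp\psi$ with $\psi\in H^2(D)$. By (H), $\psi\in H^3(\Omega\cap N)$. Since $\nabla p=f+\nu\Delta u-(u\cdot\nabla)u$, we also have $p\in H^1(\Omega\cap N)$. The Sobolev extension theorem for Lipschitz domains [17, Chapter VI] gives
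$$
\Psi\in H^2(D)\cap H^3(N),\qquad \bar p\in L^2(D)\cap H^1(N),
$$
equal to $\psi$ and $p$ in $\Omega$. Set $U=\nabla^\perp\Psi$. This one field is an approximate solution on every $\Omega_t$.

**Lemma 3.2.** *We have $|E(U;\varphi)|\le ct\|\varphi\|$ for all $\varphi\in V(\Omega_t)$.*

*Proof.* The field $r=-\nu\Delta U+(U\cdot\nabla)U+\nabla\bar p-f$ belongs to $L^2(N)^2$ and vanishes in $\Omega\cap N$. We claim that
$$
E(U;\varphi)-(\bar p,\operatorname{div}\varphi)=(r,\varphi)_K\qquad\forall\varphi\in H.
$$
If $\varphi$ vanishes near $K$, this is (1.4). If $\varphi$ is supported in $N$, it is integration by parts. A cutoff splits any $\varphi\in H$ into two such fields, which proves the claim.

For $\varphi\in V(\Omega_t)$ we have $\operatorname{div}\varphi=0$, and $\varphi\circ T_t=0$ in $K$. Hence $E(U;\varphi)=(r,\varphi-\varphi\circ T_t)_K$, and Lemma 3.1 applies. ∎

Let $u_t$ be any state on $\Omega_t$. To account for the no-slip condition on $\partial K_t$, put
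$$
U_t=\nabla^\perp(\Psi\circ S_t),\qquad e_t=u_t-\nabla^\perp(\psi\circ S_t),\qquad y_t=U_t-U+e_t.
$$
The field $\nabla^\perp(\psi\circ S_t)$ vanishes in $K_t$, equals $U_t$ in $\Omega_t$, and equals $u$ near $\partial D$. Therefore
$$
e_t\in V(\Omega_t),\qquad y_t\in V,\qquad u_t=U_t+e_t=U+y_t\quad\text{in }\Omega_t.\tag{3.5}
$$
By the chain rule, $\nabla^j(\Psi\circ S_t)=(\nabla^j\Psi)\circ S_t+O(t)$ in $L^2$ for $j=1,2$. So Lemma 3.1 shows that $(\Psi\circ S_t-\Psi)/t$ is bounded in $H^2(D)$ and converges in $L^2$ to $-\theta\cdot\nabla\Psi$. Thus
$$
\|U_t-U\|\le ct,\qquad (U_t-U)/t\rightharpoonup-\nabla^\perp(\theta\cdot\nabla\Psi)\quad\text{in }V.\tag{3.6}
$$
Proposition 2.2 and the uniqueness of $u$ give $u_t\to u$. Also $\psi\circ S_t$ is bounded in $H^2(D)$ and tends to $\psi$ in $L^2$. Hence $y_t\rightharpoonup0$, and so $|y_t|_4\to0$.

**Proposition 3.3.** *As $t\searrow0$, the quotients $y_t/t$ converge weakly in $V$ along a subsequence of any given sequence. Each limit $u'$ satisfies*
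$$
L_u(u',\varphi)=0\quad\forall\varphi\in V(\Omega),\qquad u'=-(\theta\cdot n)\,\partial_nu\quad\text{on }\Gamma_{\rm f}.\tag{3.7}
$$

*Proof. Step 1: Rescaled limits solve the linearized equation.* Suppose that $e_t/\lambda_t\rightharpoonup e$ and $y_t/\lambda_t\rightharpoonup y$ along a sequence, where $\lambda_t>0$. Since $1_{K_t}e_t=0$, we have $e\in V(\Omega)$.

Let $\varphi\in V(\Omega)$ vanish near $K$. For small $t$, both $E(U+y_t;\varphi)=E(u_t;\varphi)$ and $E(U;\varphi)=E(u;\varphi)$ are zero. By (1.1) and (1.2),
$$
|L_u(y_t,\varphi)|=|B(y_t;y_t,\varphi)|\le c\,|y_t|_4^2\,\|\varphi\|=o(\lambda_t).
$$
Hence $L_u(y,\varphi)=0$. Lemma 2.1 extends this to all $\varphi\in V(\Omega)$.

*Step 2: The bound $\|e_t\|\le ct$.* By (3.5), $E(U_t+e_t;e_t)=E(u_t;e_t)=0$. So (1.3) reads
$$
\nu\|\nabla e_t\|_{L^2}^2=-E(U_t;e_t)-B(e_t;U_t,e_t).
$$
Lemma 3.2 and (3.6) bound the first term on the right by $ct\|e_t\|$, and (1.2) bounds the second by $c|e_t|_4^2$. Hence
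$$
\|e_t\|\le c\,(t+|e_t|_4).\tag{3.8}
$$
Suppose that $\|e_t\|/t\to\infty$ along a sequence. Take $\lambda_t=\|e_t\|$, and pass to a subsequence with $e_t/\lambda_t\rightharpoonup e$. By (3.6), $y_t/\lambda_t\rightharpoonup e$ as well. Step 1 and (3.2) give $e=0$, so $|e_t|_4/\lambda_t\to0$. Dividing (3.8) by $\lambda_t$ now gives a contradiction.

*Step 3: The boundary value.* By Step 2, $e_t/t\rightharpoonup e$ along a subsequence, and then
$$
y_t/t\rightharpoonup u'=e-\nabla^\perp(\theta\cdot\nabla\Psi).
$$
Step 1 with $\lambda_t=t$ gives the equation in (3.7) and $e\in V(\Omega)$. On $\Gamma_{\rm f}$ the fields $e$, $\nabla\Psi$ and $U$ vanish. So there $u'=-(\theta\cdot\nabla)U=-(\theta\cdot n)\partial_nu$. ∎

We can now prove the main theorem.

**Theorem 3.4.** *Assume* (H). *Let $\theta\in C^{1,1}(\overline D)^2$ vanish on $\partial D$, and let $u_t$ be any state on $\Omega_t$. Then the Eulerian derivative*
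$$
d\mathcal G(\Omega)\theta=\lim_{t\searrow0}\frac{\mathcal G(u_t,\Omega_t)-\mathcal G(u,\Omega)}{t}
$$
*exists, and*
$$
d\mathcal G(\Omega)\theta=\int_{\Gamma_{\rm f}}\Big[\alpha\kappa-\frac\gamma2|\nabla\times u|^2+\partial_nu\cdot\big(\nu\,\partial_nv+\gamma(\nabla\times u)\tau\big)\Big]\theta\cdot n\,ds.\tag{3.9}
$$

*Proof.* Take a subsequence as in Proposition 3.3. By (3.5),
$$
J(u_t,\Omega_t)=-\frac\gamma2\int_{\Omega_t}|\nabla\times U|^2dx-\gamma\,(1_{\Omega_t}\nabla\times U,\nabla\times y_t)+O(t^2).
$$
Formula (3.3) applies to $|\nabla\times U|^2$, and $1_{\Omega_t}\nabla\times U\to\omega$ in $L^2(D)$. Hence
$$
\frac{J(u_t,\Omega_t)-J(u,\Omega)}t\to-\frac\gamma2\int_{\Gamma_{\rm f}}\omega^2\,\theta\cdot n\,ds-\gamma(\omega,\nabla\times u').\tag{3.10}
$$

It remains to eliminate $u'$. By (3.1) and (F3), there is $\pi\in L^2(\Omega)$ such that
$$
R(\varphi):=L_u(\varphi,v)+\gamma(\omega,\nabla\times\varphi)-(\pi,\operatorname{div}\varphi)_\Omega
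$$
vanishes on $H(\Omega)$. In particular,
$$
-\nu\Delta v+(\nabla u)^\top v-(u\cdot\nabla)v+\gamma\nabla^\perp\omega+\nabla\pi=0\quad\text{in }\Omega,
$$
so $\pi\in H^1(\Omega\cap N)$. The volume integrals in $R$ extend only over $\Omega$, and $u=0$ on $\Gamma_{\rm f}$. For $\varphi\in H$ supported in $N$, Green's formula therefore gives
$$
R(\varphi)=\int_{\Gamma_{\rm f}}(\nu\,\partial_nv+\gamma\omega\tau-\pi n)\cdot\varphi\,ds.
$$
Both sides are zero if $\varphi$ vanishes near $K$. So the identity holds for all $\varphi\in H$.

Take $\varphi=u'$. By (3.7), $L_u(u',v)=0$, and $u'$ is solenoidal. On $\Gamma_{\rm f}$ we have $u'\cdot n=0$, because $n\cdot\partial_nu=\operatorname{div}u=0$ there. Thus
$$
-\gamma(\omega,\nabla\times u')=\int_{\Gamma_{\rm f}}\partial_nu\cdot(\nu\,\partial_nv+\gamma\omega\tau)\,\theta\cdot n\,ds.
$$
With (3.10) and (3.4), this gives (3.9) along the subsequence. The value is independent of the subsequence, so the full limit exists. ∎

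**Remark 3.5.** (i) The hypotheses of [15, Theorem 3.6] include a $C^{1,1}$ obstacle, uniqueness of the state and of the adjoint state, and $H^2(\Omega)$ regularity of both. These give (H), since by (F3) uniqueness of the velocity is equivalent to uniqueness of the velocity–pressure pair. We have not used the smallness condition [15, (1.8)], nor the additional regularity of $g$ and of the outer boundary.

(ii) In [15] the source term of the adjoint equation is introduced as the derivative of the objective, as in (3.1). It is displayed, however, as $-\gamma(\nabla^\perp\omega,\varphi)_\Omega$. For $u\in H^2(\Omega)^2$ and $\varphi\in H(\Omega)$,
$$
-\gamma(\nabla^\perp\omega,\varphi)_\Omega=-\gamma(\omega,\nabla\times\varphi)+\gamma\int_{\Gamma_{\rm out}}\omega\,\tau\cdot\varphi\,ds.
$$
Suppose that $v$ is defined by the displayed expression, with the same uniqueness and regularity. The proof above still applies after the last term is subtracted from $R$. It gives (3.9) with the additional term $-\gamma\int_{\Gamma_{\rm out}}\omega\,\tau\cdot u'\,ds$, where $u'|_\Omega$ is uniquely determined by (3.7) and (3.2). The displayed version therefore yields (3.9) exactly when this term vanishes.

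## 4. Conclusion

Under (H), the shape gradient follows from the residual bound of Lemma 3.2, the energy estimate (3.8) and Green's formula. The table compares this route with that of [15].

| Step | Rearrangement method | Extension method |
|---|---|---|
| Perturbed problem | Transformed velocity–pressure operator | The same form $E$ for every obstacle |
| Differentiability | Abstract theorem with five hypotheses to verify | Lemma 3.2 and Proposition 3.3 |
| Boundary formula | Differentiate every term, then regroup | One Green formula for the adjoint state |

The derivative of the transformed operator, which is also the main computation in [6], never appears. The argument uses $H^2$ regularity only near the unperturbed obstacle, where it is needed anyway for the traces in (3.9). It does not address merely Lipschitz obstacles, for which transformation methods can still give volume expressions [1, 12].

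## Appendix A

We use Hopf's logarithmic cutoff. The proof of the corresponding lemma in [15] asserts that the extension can be made small in $L^2(\Gamma_{\rm out})$. This is impossible when the flux through the channel is nonzero. We use skew-symmetry instead, which removes the outlet integral altogether.

*Proof of Lemma 1.1.* Let $d=\operatorname{dist}(\cdot,\Sigma)$. Since $D$ is Lipschitz and $\Sigma$ is a finite union of arcs, Hardy's inequality
$$
\|\varphi/d\|_{L^2(D)}\le c\|\nabla\varphi\|_{L^2(D)}\qquad\forall\varphi\in H
$$
holds [3, Theorem 3.2 and Remark 3.3]. Let $\rho$ be a regularized distance [17, Chapter VI, §2]. It is smooth off $\Sigma$, comparable to $d$, and satisfies $|\nabla\rho|\le c$ and $|\nabla^2\rho|\le c/d$.

Choose a smooth $\eta$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For $0<\varepsilon<1$ put $\zeta=\eta(\varepsilon\log\rho)$. Then $\zeta=1$ near $\Sigma$, and $\zeta=0$ in $D$ outside $D_\varepsilon=D\cap\{\rho<e^{-1/\varepsilon}\}$. Moreover,
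$$
|\nabla\zeta|\le c\varepsilon/d,\qquad|\nabla^2\zeta|\le c\varepsilon/d^2.
$$

Write $g=\nabla^\perp\xi$ with $\xi\in H^2(D)\subset L^\infty(D)$, and set $\hat g=\nabla^\perp(\zeta\xi)$. This field is solenoidal, equals $g$ near $\Sigma$, and has the required support for small $\varepsilon$. The product rule gives
$$
|\hat g|^2+|\nabla\hat g|\le c\varepsilon d^{-2}+c\,h\,1_{D_\varepsilon},\qquad h=|\nabla\xi|^2+|\nabla^2\xi|\in L^2(D).
$$
By the inequalities of Hardy and Sobolev, every $\varphi\in V$ satisfies
$$
\int_D(|\hat g|^2+|\nabla\hat g|)\,|\varphi|^2dx\le a_\varepsilon\|\nabla\varphi\|_{L^2}^2,\qquad a_\varepsilon=c\big(\varepsilon+\|h\|_{L^2(D_\varepsilon)}\big),
$$
and $a_\varepsilon\to0$ as $\varepsilon\to0$.

Finally, $2B(\varphi;\hat g,\varphi)=B(\varphi;\hat g,\varphi)-B(\varphi;\varphi,\hat g)$, and the two outlet integrals cancel. Hence
$$
2|B(\varphi;\hat g,\varphi)|\le\int_D\big(|\nabla\hat g|\,|\varphi|^2+|\hat g|\,|\varphi|\,|\nabla\varphi|\big)dx\le(a_\varepsilon+a_\varepsilon^{1/2})\|\nabla\varphi\|_{L^2}^2.
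$$
It remains to take $\varepsilon$ small. ∎
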